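# An Impossibility Theorem for Fully Distributed Nash Equilibrium Stabilization by High-Order Players with Bounded Controls and Measured Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers players that are integrator chains of order at least two, have bounded controls, and measure their gradients at the actions actually played. The players use a common finite-dimensional, time-invariant, locally Lipschitz strategy whose memory cannot escape in finite time and which depends on neither the game nor the number of players. It is proved that no such strategy gives the closed loop a globally asymptotically stable Nash equilibrium in every strongly convex potential game. This remains true when the players exchange their entire states along a cycle and measure time derivatives of their gradients. If a strategy uses neither of these and stabilizes all smooth one-player games of the class, then in some smooth game of the class an open set of trajectories stays at any prescribed distance from the equilibrium forever. Stabilization becomes possible if the order is one, the control bound is removed, or the Lipschitz constant is known. Moreover, one adaptive gain per player that never resets makes the actions converge in every strongly monotone Lipschitz game, with bounded controls and no communication.

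## I. Introduction

Consensus-based Nash equilibrium seeking [1] requires gains that depend on the network and on the objective functions. Adaptive gains remove this requirement on undirected graphs [2]–[4], and actuator limits were treated in [5]. Ye, Ding and Xu [6] combined three requirements in one design: high-order players, bounded controls, and freedom from global tuning on directed graphs. One of their motivations is plug-and-play operation, in which the controllers are left unchanged when players join or leave.

The design in [6] has two further features. First, each player evaluates a model of its gradient at an internal estimate, so the physical actions never enter the search for the equilibrium. Second, the adaptive gains only increase, so every reconfiguration changes the controllers permanently. A plug-and-play feedback controller would ideally have neither feature. It would react to the gradient measured at the actual actions, and it would return to one rest state after each transient. For first-order players, saturated gradient play [5] is such a controller. This paper asks whether one exists for high-order players.

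Existing feedback designs do not answer the question. Feedback optimization and feedback equilibrium seeking [7], [8] rely on a separation of time scales, or on conditions that link the plant to the cost [9]. The recent design in [10] uses the measured actions of high-order opponents, but it needs a small-gain condition on the constants of the game and leaves actuator limits open.

Existing negative results do not answer it either. The obstructions in [11]–[13] arise in games for which gradient play itself fails. For contractive games, [14] shows by linearization that a linear payoff filter in replicator dynamics must be passive. Cycles of the heavy-ball method on strongly convex functions are constructed in [15], and the short memory of Adam is shown to cause nonconvergence in [16]. The last three works concern particular families of algorithms. The results below concern nonlinear strategies with any finite number of states, in games where gradient play converges exponentially.

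The contributions are as follows.

i) No strategy in the class of Definition 1 stabilizes all strongly convex potential games when the order is at least two. The class allows memory, communication along a cycle, and derivatives of the gradients. Any member that stabilizes the smooth separable games has a periodic orbit in some other game (Theorem 1).

ii) For such a member that uses no communication and no gradient derivatives, an explicit smooth game is given in which convergence fails on an open set of initial states (Theorem 2).

iii) A bounded, communication-free strategy with one nondecreasing gain per player drives the actions to the equilibrium in every strongly monotone Lipschitz game (Theorem 3). The order, the control bound and the lack of global information are each shown to be essential to Theorem 1 (Section IV).

The proof of Theorem 1 builds a symmetric cycle and then fits a convex function to it. This follows the approach of [15], which rests on convex interpolation [17], and the final smoothing is of the kind used in [18]. Both counterexamples resemble reentrant waves in a ring of excitable cells [19]. The new observation is that bounded actuation lets a strongly convex potential sustain such a wave.

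## II. Problem Statement

Player $i\in\{1,\dots,N\}$ has the action $y_i\in\mathbb R$ and the dynamics
$$y_i^{(m_i)}=u_i,\qquad |u_i|\le U_i, \tag{1}$$
with state $x_i=(y_i,\dot y_i,\dots,y_i^{(m_i-1)})$. Its objective is $f_i(\mathbf y)$, where $\mathbf y=(y_1,\dots,y_N)$. Let $F_i=\partial f_i/\partial y_i$ and $F=(F_1,\dots,F_N)$. The player measures
$$g_i(t)=F_i(\mathbf y(t)).$$
The Euclidean norm is written $|\cdot|$, and $\mathrm{sat}_a$ is the projection onto $[-a,a]$.

**Assumption 1.** There are $\mu,L>0$ such that $F$ is $L$-Lipschitz and $\langle F(\mathbf y)-F(\mathbf z),\mathbf y-\mathbf z\rangle\ge\mu|\mathbf y-\mathbf z|^2$ for all $\mathbf y,\mathbf z$.

The game then has exactly one Nash equilibrium $\mathbf y^*$, the zero of $F$. The counterexamples lie in a much smaller class. Let $\mathcal P^k$ be the class of games, with any number of players, in which all players have the same objective $P\in C^k(\mathbb R^N)$ and
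$$\tfrac12 I\preceq\nabla^2P\preceq LI\quad\text{for some }L.$$
Such a game is *separable* if $P(\mathbf y)=\sum_iV(y_i)$.

For the negative results, all players have the same order $m$ and bound $U$, and they are placed on a cycle with indices taken modulo $N$. Player $i$ has a memory $\xi_i\in\mathbb R^n$, $n\ge0$. Write
$$w_i=(x_i,\xi_i),\qquad s_i=(w_i,g_i,\dot g_i,\dots,g_i^{(m-1)}).$$
In a game of $\mathcal P^m$, the listed derivatives of $g_i$ are continuous functions of $x_1,\dots,x_N$.

**Definition 1.** A *local strategy* of range $r\ge0$ is a pair of locally Lipschitz maps $\alpha,\beta$ with $|\alpha|\le U$, used for every game and every $N\ge2r+1$ through
$$u_i=\alpha(s_{i-r},\dots,s_{i+r}),\qquad \dot\xi_i=\beta(s_{i-r},\dots,s_{i+r}). \tag{2}$$
The memory is required to be *non-explosive*: for the equation $\dot\xi=\beta(s,\dots,s)$, bounds on the elapsed time, on $\xi(0)$ and on the other entries of $s$ imply a bound on $\xi$. The strategy is *uncoupled* if $r=0$ and it uses no derivative of $g_i$.

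**Definition 2.** A strategy *stabilizes* a game if the closed loop, with state $(w_1,\dots,w_N)$, has a globally asymptotically stable equilibrium point at which $\mathbf y=\mathbf y^*$. A local strategy is *consistent* if, for some $N_0\ge2r+1$, it stabilizes every separable $N_0$-player game in $\mathcal P^\infty$.

The problem is whether one local strategy can stabilize every game.

**Remark 1.** The maps in (2) may ignore some arguments, so directed cycles and two-hop communication are included. A design for all strongly connected digraphs must in particular work on directed cycles. The memory may contain observers, filters, anti-windup states and adaptive gains.

**Remark 2.** Definition 1 excludes discontinuous or time-varying laws, laws that use $N$ or player labels, and laws that evaluate a model of $F_i$ away from the actual actions. The designs in [6] and [10] evaluate such a model, so the results below do not contradict them.

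## III. Main Results

### A. Impossibility of stabilization

When all players move identically, (1)–(2) reduces to a system with a single state $w=(x,\xi)$, in which all arguments of $\alpha$ and $\beta$ coincide. Let $\Sigma(V,d)$ denote this system with the gradient signal
$$g=V'(y)+d(t),$$
and let $V_0(y)=y^2/2$. Two lemmas are needed.

**Lemma 1.** For a consistent local strategy the following statements hold.

1. There is a state $w^*=(0,\xi^*)$ that is globally asymptotically stable for $\Sigma(V,0)$ whenever $V$ is smooth, $V''$ is bounded and at least $1/2$, and $V=V_0$ near $0$.
2. Let $R>0$, and let $d_0$ be smooth with $d_0(t)=-(R+2)$ for $t\ge1$. Let $\hat w=(\hat x,\hat\xi)$ solve $\Sigma(V_0,d_0)$ from $w^*$. There is a level $b>R+1$ that $\hat y$ first reaches at a time $T>0$ with a velocity $v>0$.

**Lemma 2.** Let $m\ge2$, and let $x^\circ\in\mathbb R^m$ have velocity component $v>0$. There are a compact neighborhood $\mathcal X$ of $x^\circ$ and a time $\tau_0>0$ such that every trajectory of (1) starting in $\mathcal X$ satisfies $v/2\le\dot y\le2v$ on $[0,\tau_0]$, whatever admissible control is applied.

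*Proof:* Both lemmas are proved in Section VII-A. □

**Theorem 1.** Let $m\ge2$ and $U<\infty$. No local strategy stabilizes every game in $\mathcal P^m$.

More precisely, for every consistent local strategy and every $R>0$, some game in $\mathcal P^m$ has a periodic closed-loop solution along which every action sweeps an interval longer than $R$. If $\alpha$ and $\beta$ are smooth, the game can be taken in $\mathcal P^\infty$.

*Proof:* The proof is given in Section VII-B. □

A periodic orbit leaves open the possibility that almost all trajectories converge. For uncoupled strategies this fails as well.

**Theorem 2.** Let $m\ge2$ and $U<\infty$, and consider a consistent uncoupled strategy. For every $R>0$ and all sufficiently large $N$, there are an $N$-player game in $\mathcal P^\infty$, with $L$ independent of $N$, and a nonempty open set of initial states from which
$$\max_i|y_i(t)-y_i^*|>R\qquad\text{for all }t\ge0.$$

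*Proof:* The proof is given in Section VII-C. □

**Remark 3.** The two proofs share a mechanism. By Lemma 1, a resting player that is pushed long enough crosses a level $b$ at positive speed. Place a steep convex wall at $b$. By Lemma 2, the player enters the wall to a depth that does not depend on its steepness. While it is there, the large curvature allows its position to change the gradients of other players without destroying convexity, and this is used to push the next players. With enough players, each one is back near $w^*$ before the wave returns.

**Corollary 1.** Let $m\ge2$. If a local strategy achieves $\mathbf y(t)\to\mathbf y^*$ along all solutions in all games of $\mathcal P^m$, then in some separable game its closed loop has no globally asymptotically stable equilibrium. For an uncoupled strategy, convergence from almost all initial states in all games of $\mathcal P^\infty$ already implies this conclusion.

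*Proof:* Otherwise the strategy is consistent, and Theorem 1 or Theorem 2 gives a contradiction. □

### B. A strategy whose gains do not reset

Convergence of the actions alone can be achieved, even with heterogeneous orders and bounds. Let $\theta=1/3$ and $\mathsf D=d/dt$. Define the following linear functions of $x_i$:
$$\bar x_{ik}=\prod_{j=1}^{k-1}(\mathsf D+\theta^j)\,y_i^{(m_i-k)}\quad(1\le k\le m_i),\qquad z_i=\frac{\bar x_{im_i}}{\Theta_i},$$
where $\Theta_i=\theta^{m_i(m_i-1)/2}$. With $\epsilon_i=\theta^{m_i}U_i/\Theta_i$, the control is
$$u_i=-\sum_{k=1}^{m_i-1}\theta^k\,\mathrm{sat}_{U_i}(\bar x_{ik})+\Theta_i\nu_i,\qquad \nu_i=-\mathrm{sat}_{\epsilon_i}(g_i/c_i), \tag{3}$$
and the gain is generated by
$$c_i=\sqrt{1+\max\{\xi_i,0\}},\qquad \dot\xi_i=\min\{g_i^2,1\}. \tag{4}$$

**Theorem 3.** Under Assumption 1, for any orders $m_i\ge1$ and any initial state, (3)–(4) gives $|u_i|\le U_i$ and $x_i(t)\to(y_i^*,0,\dots,0)$. Each $\xi_i$ converges to a finite limit.

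*Proof:* The proof is given in Section VII-D. □

**Remark 4.** The coordinates and the sum of saturations come from [20], as used in [6]. The gain (4) is related to adaptive low-gain control [21], to AdaGrad [22], and to the player-specific learning rates of [23]. For identical players, (3)–(4) is an uncoupled local strategy. Every value of $\xi_i$ is a rest value, in agreement with Corollary 1.

## IV. Discussions on the Presented Results

This section removes the remaining hypotheses of Theorem 1 one at a time. Let $\Gamma=(3^{\bar m}-3)/2$, where $\bar m=\max_im_i$.

### A. With global information

**Corollary 2.** Under Assumption 1, the memoryless law (3) with constant gains $c_i>L^2\Gamma/\mu$ stabilizes the game. If $F$ is a gradient, then $c_i>L\Gamma$ suffices.

*Proof:* The proof is given in Section VII-E. □

In potential games an upper bound on $L$ is therefore enough. A lower bound on $\mu$ is not, because all games in Theorem 1 satisfy Assumption 1 with $\mu=1/2$.

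### B. First-order players

If all orders equal one, then $\Gamma=0$ and any positive gains are allowed in Corollary 2. This recovers the saturated gradient play of [5].

### C. Without actuator limitation

Let all orders equal $m\ge2$ and drop the bound on $u_i$. The memoryless linear law
$$u_i=-\big[(\mathsf D+1)^{m-1}-\mathsf D^{m-1}\big]\dot y_i-(\mathsf D+1)^{m-1}g_i$$
uses only $s_i$. For $\mathbf e=\dot{\mathbf y}+F(\mathbf y)$ it gives
$$(\mathsf D+1)^{m-1}\mathbf e=0,\qquad \dot{\mathbf y}=-F(\mathbf y)+\mathbf e.$$
For $F\in C^{m-1}$, the variables $(\mathbf y,\mathbf e,\dots,\mathbf e^{(m-2)})$ are related to the physical state by a triangular homeomorphism. The first equation is exponentially stable, and the second is input-to-state stable under Assumption 1. Hence this law stabilizes every game in $\mathcal P^m$.

## V. An Illustrative Example

Let $m=2$. The law $u_i=-g_i-\dot y_i$ stabilizes every game in $\mathcal P^\infty$, by LaSalle's principle applied to $P(\mathbf y)+|\dot{\mathbf y}|^2/2$. Its bounded version is
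$$u_i=-\mathrm{sat}_{U/2}(g_i)-\mathrm{sat}_{U/2}(\dot y_i).$$
This version is consistent, since for one player the same argument applies to $\int_{y^*}^y\mathrm{sat}_{U/2}(V'(\sigma))\,d\sigma+\dot y^2/2$. By Theorem 2, it fails on an open set of initial states in some game of $\mathcal P^\infty$. The same is true after adding any filter, anti-windup compensator or leaky adaptive gain, as long as the result is a consistent uncoupled strategy.

## VI. Conclusions

For players with inertia and bounded controls, no local feedback of measured gradients, in the sense of Definition 1, stabilizes all strongly convex potential games. Knowledge of the Lipschitz constant restores stabilization. Without that knowledge, gains that never reset still make the actions converge. The number of players in the counterexamples depends on the strategy, and it remains open whether knowing $N$ suffices. It is also open whether the obstruction persists when the memory is only required to approach a compact set.

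## VII. Appendix

For $\delta>0$, a *wall* $\Omega_{b,\delta}$ is a smooth function that vanishes on $(-\infty,b]$, has $0\le\Omega''\le1$, and has $\Omega''=1$ on $[b+\delta,\infty)$. For $b,G>0$, Lemma 1(1) applies to $V_0+G\Omega_{b,\delta}$. Three standard facts are used [24]: continuous dependence of solutions, Barbalat's lemma, and the uniform attraction of bounded sets by a globally asymptotically stable equilibrium.

### A. Proofs of Lemmas 1 and 2

In a separable game the closed loop commutes with the cyclic shift of the players. The set $\{w_1=\dots=w_{N_0}\}$ is therefore invariant and contains the unique equilibrium. Hence $\Sigma(V,0)$ has a globally asymptotically stable equilibrium, at which $y$ minimizes $V$. Let $w^*$ be this equilibrium for $V_0$. If $V=V_0$ near $0$, then $w^*$ is also an equilibrium of $\Sigma(V,0)$, so it is the globally asymptotically stable one. This proves part 1.

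The solution $\hat w$ exists on $[0,1]$, because the control is bounded and the memory is non-explosive. For $t\ge1$ it solves $\Sigma(V,0)$ with $V(y)=(y-R-2)^2/2$, so $\hat y\to R+2$. By Sard's theorem, $\hat y$ has a regular value $b\in(R+1,R+2)$. The velocity at the first passage through $b$ is nonnegative and nonzero. This proves part 2.

For Lemma 2, note that $\ddot y$ is either the control or a state component. It is therefore bounded on $[0,1]$, uniformly over admissible controls and initial states near $x^\circ$. □

### B. Proof of Theorem 1

A strategy that is not consistent fails in a separable game. Assume therefore that it is consistent.

**Step 1: Choose a pulse and a wall.** Take $d_0$ as in Lemma 1(2), with $d_0=0$ for $t\le0$, and obtain $b,T,v$. Apply Lemma 2 at $\hat x(T)$. Choose $0<\tau<\min\{1,T,\tau_0/9\}$ with $\hat x(T-\tau)\in\operatorname{int}\mathcal X$. Then $\hat y(T-\tau)\ge b-2v\tau$.

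Call a trajectory of (1) *committed* if $|x(0)|\le1$ and
$$y<b\ \text{ on }[0,T-\tau],\qquad x(T-\tau)\in\operatorname{int}\mathcal X,\qquad y(T-\tau)>b-\tfrac52v\tau.$$
By Lemma 2, every committed trajectory satisfies
$$\dot y\ge v/2\ \text{ on }[T-\tau,T+8\tau],\qquad y\ge b+v\tau\ \text{ on }[T+6\tau,T+8\tau]. \tag{5}$$
It also satisfies $|\dot y|\le B$ on $[0,T+8\tau]$, where $B\ge1$ depends only on $m,U,T$.

Let $d_1$ be smooth, equal to $d_0$ for $t\le T$, and zero for $t\ge T+\tau$. Let $\gamma\ge0$ be smooth, supported in $[T,T+\tau]$, and of integral one. Put
$$d^\lambda=d_1+\lambda\gamma,\qquad |\lambda|\le\Lambda:=\frac{2B}{v}\int|d_1|\,dt.$$
For a committed trajectory, (5) shows that the work $\mathcal W=\int_0^{T+\tau}d^\lambda\dot y\,dt$ satisfies
$$\mathcal W\ge0\ \text{ if }\lambda=\Lambda,\qquad \mathcal W\le0\ \text{ if }\lambda=-\Lambda. \tag{6}$$
Let $A$ bound $|d^\lambda|$ and $|\dot d^\lambda|$ for $|\lambda|\le\Lambda$. Define
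$$C_0=\frac{(T+4\tau)(AB+2A^2)}{\tau^2},\qquad G=\frac{8(C_0+1)}{\tau v^2}, \tag{7}$$
and set $V=V_0+G\Omega$ with $\Omega=\Omega_{b,v\tau/2}$.

Let $\mathcal B$ be a closed ball about $w^*$, of radius $\varepsilon<1$, so small that all solutions of $\Sigma(V_0,d_0)$ from $\mathcal B$ are committed. Up to time $T-\tau$ they also solve $\Sigma(V,d^\lambda)$. Hence the solutions of $\Sigma(V,d^\lambda)$ from $\mathcal B$ are committed as well.

By non-explosion, the states of these solutions at time $T+\tau$ form a bounded set, and afterwards they follow $\Sigma(V,0)$. By Lemma 1(1), there is $\mathcal T\ge2(T+9\tau)$ such that all of them satisfy $|w(t)-w^*|\le\varepsilon/2$ for $t\ge\mathcal T/2$. Choose $M$ such that they satisfy $|\dot w|\le M/2-1$ on $[0,\mathcal T]$. From now on, $d^\lambda$ denotes the smooth periodic extension of its restriction to $[0,\mathcal T]$.

**Step 2: Find a travelling wave with zero work.** Let $\Delta=\mathcal T/N$. Let $S^\lambda(w,t)$ be the vector $(w,g,\dots,g^{(m-1)})$ computed from $g=V'(y)+d^\lambda(t)$ by the chain rule. It is smooth in $(w,t,\lambda)$.

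Let $\mathcal Z$ be the set of $\mathcal T$-periodic, $M$-Lipschitz functions $\zeta:\mathbb R\to\mathbb R^{m+n}$ with $\zeta(0)=0$. It is convex and compact in the uniform norm. Given $(w^0,\lambda,\zeta)\in\mathcal B\times[-\Lambda,\Lambda]\times\mathcal Z$, solve the equations (1)–(2) of one player from $w(0)=w^0$, taking as arguments of $\alpha$ and $\beta$
$$S^\lambda\big(w(t)+\zeta(t+j\Delta)-\zeta(t),\ t+j\Delta\big),\qquad j=-r,\dots,r. \tag{8}$$

Since $|\zeta(t+j\Delta)-\zeta(t)|\le Mr\Delta$, this ordinary differential equation tends to $\Sigma(V,d^\lambda)$ as $N\to\infty$, uniformly on compact sets and in the data. Fix $N\ge2r+1$ so large that $\Delta\le\tau$ and every such solution has the following properties:

- it exists on $[0,\mathcal T]$ and is committed;
- it satisfies $|\dot w|\le M/2$;
- it lies in $\mathcal B$ on $[\mathcal T/2,\mathcal T]$.

Map $(w^0,\lambda,\zeta)$ to the triple
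$$\Big(w(\mathcal T),\ \ \mathrm{sat}_\Lambda(\lambda-\mathcal W),\ \ t\mapsto w(t)-w^0-\tfrac t{\mathcal T}\big(w(\mathcal T)-w^0\big)\Big),$$
with the last entry extended periodically. This is a continuous map of $\mathcal B\times[-\Lambda,\Lambda]\times\mathcal Z$ into itself. By Schauder's theorem it has a fixed point.

At the fixed point $\mathcal W=0$. This is immediate if $|\lambda|<\Lambda$. If $\lambda=\pm\Lambda$, the fixed-point equation gives $\pm\mathcal W\le0$, and (6) gives the reverse inequality.

Moreover, $w$ extends periodically and $\zeta=w-w^0$, so (8) equals $S^\lambda(w(t+j\Delta),t+j\Delta)$. Consequently the states $w_i(t)=w(t+i\Delta)$ satisfy (1)–(2) with the signals
$$g_i(t)=V'(Y_i(t))+D_i(t),\qquad Y_i(t)=y(t+i\Delta),\quad D_i(t)=d^\lambda(t+i\Delta).$$
It remains to find a game with $\nabla P(Y(t))=\mathbf g(t)$, where $\mathbf g=(g_1,\dots,g_N)$.

**Step 3: Verify convexity along the wave.** The function $\langle D,\dot Y\rangle$ has period $\Delta$, and its integral over $[0,\Delta]$ is $\mathcal W=0$. Thus $W(t)=\int_0^t\langle D,\dot Y\rangle$ has period $\Delta$. The function
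$$p(t)=\sum_iV(Y_i(t))+W(t)$$
has period $\mathcal T$ and satisfies $\dot p=\langle\mathbf g,\dot Y\rangle$.

Take $t,t'$ with $h=|t'-t|\le\mathcal T/2$. Put $\bar h=\min\{h,\tau\}$ and $X=Y(t')-Y(t)$. The claim is that
$$p(t')-p(t)-\langle\mathbf g(t),X\rangle\ge\tfrac38|X|^2+\bar h^2/\Delta. \tag{9}$$
The left side equals $\frac12|X|^2+G\sum_i\omega_i+\mathcal E$, where
$$\omega_i=\Omega(Y_i(t'))-\Omega(Y_i(t))-\Omega'(Y_i(t))X_i\ge0,$$
$$\mathcal E=W(t')-W(t)-\langle D(t),X\rangle.$$

To estimate the $\omega_i$, let $\sigma\in[T+6\tau,T+8\tau]$. Then
$$y(\sigma-h)\le y(\sigma)-v\bar h/2.$$
If $\sigma-h\ge T-\tau$, this follows from the velocity bound in (5). Otherwise $\sigma-h\in[-\mathcal T/2,T-\tau]$, where $y<b\le y(\sigma)-v\tau$.

By (5), $\Omega''=1$ on $[y(\sigma)-v\bar h/2,\,y(\sigma)]$. The number $\omega_i$ is the integral of $\Omega''(q)\,|Y_i(t')-q|$ over the interval with endpoints $Y_i(t)$ and $Y_i(t')$. Hence $\omega_i\ge v^2\bar h^2/8$ whenever $\max\{t,t'\}+i\Delta$ lies in $[T+6\tau,T+8\tau]$ modulo $\mathcal T$. There are at least $\tau/\Delta$ such indices, so (7) gives
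$$G\sum_i\omega_i\ge(C_0+1)\bar h^2/\Delta. \tag{10}$$

To estimate $\mathcal E$, note that $d^\lambda$ is supported in $[0,T+\tau]$ modulo $\mathcal T$, and that $|\dot y|\le B$ on $[-\tau,T+2\tau]$. At any time, at most $n_\Delta=(T+4\tau)/\Delta$ players have their phase in the latter interval. If $h\le\tau$, then
$$|\mathcal E|=\Big|\int_t^{t'}\langle D(\sigma)-D(t),\dot Y(\sigma)\rangle\,d\sigma\Big|\le n_\Delta ABh^2.$$
If $h>\tau$, the periodicity of $W$ gives $|W(t')-W(t)|\le\Delta\,n_\Delta AB\le n_\Delta AB$. In addition, $|\langle D(t),X\rangle|\le|X|^2/8+2n_\Delta A^2$. In both cases
$$\mathcal E\ge-|X|^2/8-C_0\bar h^2/\Delta.$$
Together with (10), this proves (9).

**Step 4: Construct the potential.** Define
$$Q(t,\mathbf y)=p(t)+\langle\mathbf g(t),\mathbf y-Y(t)\rangle+\tfrac38|\mathbf y-Y(t)|^2,\qquad E(\mathbf y)=\max_tQ(t,\mathbf y).$$
The function $E-\frac38|\cdot|^2$ is a maximum of affine functions with bounded slopes, so it is convex and globally Lipschitz.

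Both $Y$ and $\mathbf g$ are $C^m$. Therefore
$$\partial_tQ=\langle\dot{\mathbf g}(t)-\tfrac34\dot Y(t),\ \mathbf y-Y(t)\rangle$$
is $C^{m-1}$. By (9), $Q(\cdot,Y(t'))$ attains its maximum only at $t'$ modulo $\mathcal T$, and its second derivative there is at most $-2/\Delta$.

By compactness and the implicit function theorem, the maximizer $\vartheta(\mathbf y)$ is unique and $C^{m-1}$ on an open neighborhood $\mathcal O$ of the curve $Y$. On $\mathcal O$,
$$\nabla E(\mathbf y)=\mathbf g(\vartheta(\mathbf y))+\tfrac34\big(\mathbf y-Y(\vartheta(\mathbf y))\big).$$
Thus $E\in C^m(\mathcal O)$ and $\nabla E(Y(t))=\mathbf g(t)$.

Let $E_\kappa$ be a mollification of $E$ at scale $\kappa$. Its Hessian is bounded and at least $\frac34I$. Let $\chi$ be smooth, compactly supported in $\mathcal O$, and equal to one near the curve. Put
$$P=\chi E+(1-\chi)E_\kappa.$$
Outside the support of $\chi$, $P=E_\kappa$. On that support, $P\to E$ in $C^2$ as $\kappa\to0$. For small $\kappa$, the function $P$ therefore defines a game in $\mathcal P^m$ with $\nabla P(Y(t))=\mathbf g(t)$.

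The wave of Step 2 is a periodic closed-loop solution in this game. Each action takes a value below $1$ and a value above $b>R+1$. If $\alpha$ and $\beta$ are smooth, then so are $w$, $\mathbf g$, $\vartheta$ and $P$. □

### C. Proof of Theorem 2

**Step 1: Fix the timing.** Let $\bar y=R+2$, and let $\varphi_t$ be the flow of $\Sigma(V_0,-\bar y)$. Apply Lemma 1(2) with $d_0\equiv-\bar y$, and Lemma 2 at $\hat x(T)$. Choose an integer $K\ge3$ so large that $\Delta=T/K$ satisfies $3\Delta\le\tau_0$ and $\hat x(T+\Delta)\in\operatorname{int}\mathcal X$. For $i\in\mathbb Z$, define a parent and a level by
$$(\pi(i),b_i)=\begin{cases}(i-K,\ b),&K\mid i,\\ (i-K-1,\ \hat y(T+\Delta)),&\text{otherwise.}\end{cases}$$
Then $\hat y$ first reaches $b_i$ at time $(i-\pi(i))\Delta$, with positive velocity. Put $\eta=\Delta/(8K+12)$ and make the following choices in order.

- Let $\mathcal U\subset\{|y|<1\}$ be a bounded open neighborhood of $w^*$ from which $\varphi$ first reaches $b_i$ within $\eta/2$ of time $(i-\pi(i))\Delta$, and does so with $x\in\mathcal X$. Let $B>1$ exceed the supremum of $|y|$ along these arcs.
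- Let $\mathcal U_0$ be an open neighborhood of $w^*$ that is forward invariant for $\Sigma(V_0,0)$ and has closure in $\mathcal U$.
- Let $\eta'\in(0,\eta/2]$ be so small that a player starting in $\mathcal U_0$ stays in $\mathcal U$ for time $\eta'$ whenever $|g-y|\le\bar y$.

Set $\delta=v\eta'/4$. By Lemma 2, a player that reaches $b_i$ at time $e$ with $x\in\mathcal X$ satisfies
$$y\ge b_i+2\delta\quad\text{on }[e+\eta',\,e+3\Delta]. \tag{11}$$

**Step 2: Define the game.** Choose smooth functions as follows:

- $a:\mathbb R\to[0,1]$ vanishes on $(-\infty,\delta]$ and equals one on $[2\delta,\infty)$;
- $\psi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$;
- $\chi$ and $\chi'$ are bounded, $|\chi''|\le1/4$, and $\chi(y)=\bar yy$ on $[-B,B]$.

Let $N$ be a multiple of $2K$. Write $a_j=a(y_j-b_j)$ and $V^i=V_0+G\Omega_{b_i,\delta}$, and define
$$S_i=\psi\Big(\sum_{j=\pi(i)}^{i-1}a_j\Big)\Big[1-\psi\Big(4\sum_{j=i}^{i+N/2}a_j\Big)\Big],\qquad P=\sum_{i=1}^N\big[V^i(y_i)-\chi(y_i)S_i\big]. \tag{12}$$

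Call $i$ *active* at a point if the first sum of the $a_j$ in $S_i$ is at least $1/2$ and the second is at most $1/4$. If $i$ is inactive, then $S_i$ vanishes near that point. The indices $i$ and $i+k$ cannot both be active when $K+1\le k\le N/2$, because the first sum for $i+k$ is part of the second sum for $i$. Hence at most $2K+1$ indices are active at any point.

The derivatives of either factor of $S_i$ vanish unless its sum of the $a_j$ is at most one. Since $a\ge0$, one has $(a')^2\le2\|a''\|_\infty a$, so in that case the gradient of the sum has squared norm at most $2\|a''\|_\infty$. The Hessian of the sum is diagonal and bounded. Therefore $|\nabla S_i|$ and the operator norm of $\nabla^2S_i$ are bounded independently of $N$. It follows that
$$\nabla^2\sum_i\chi(y_i)S_i=\operatorname{diag}\big(\chi''(y_i)S_i\big)+H,\qquad\|H\|\le C,$$
where $C$ depends on neither $N$ nor $G$.

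Let $J=\{j:y_j>b_j+\delta\}$. The derivatives of $a_j$ vanish for $j\notin J$, so $H_{jk}=0$ when $j,k\notin J$. Split a vector as $q=q_J+q_{J^c}$. With $G=C+4C^2$,
$$q^{T}\nabla^2P\,q\ge\tfrac34|q|^2+(G-C)|q_J|^2-2C|q_J||q_{J^c}|\ge\tfrac12|q|^2.$$
The Hessian is also bounded above independently of $N$. Thus (12) defines a game in $\mathcal P^\infty$, and its equilibrium is $\mathbf y^*=0$.

Two further properties will be used. First, $|g_j-(V^j)'(y_j)|$ is bounded independently of $N$. Second,
$$g_j=y_j-\bar yS_j\qquad\text{whenever }|y_j|\le B\text{ and }y_j\le b_j. \tag{13}$$
All closed-loop solutions exist for $t\ge0$, by non-explosion.

**Step 3: Choose $N$ and the initial states.** Let $\mathcal U_1$ be a nonempty bounded open set of states in which $y>b+2\delta$ and $(\dot y,\dots,y^{(m-1)})$ are the derivatives of a point of $\mathcal X$.

Consider a player $j$ whose state is in $\mathcal U_1$, or which has just reached its level along $\varphi$ from $\mathcal U$. For the next $2(K+2)\Delta$ time units, $x_j$ and $g_j$ are bounded independently of $N$. By non-explosion, so is $w_j$. By Lemma 1(1), there is a time $T_s$, independent of $N$, after which every solution of $\Sigma(V^j,0)$ from this bounded set lies in $\mathcal U_0$.

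Choose an integer $M$ with $(M-K-1)\Delta/2\ge T_s$, and a multiple $N$ of $2K$ with $N\ge2(M+K+2)$.

Put $t_i=i\Delta$ for $i\le0$. The initial states are
$$w_0(0)\in\mathcal U_1,\qquad w_i(0)\in\varphi_{-t_{\pi(i)}}(\mathcal U)\ \ (1\le i\le K+1),\qquad w_i(0)\in\mathcal U_0\ \ (K+2\le i<N).$$
They form a nonempty open set.

**Step 4: Propagate the wave.** An integer $i$ refers to player $i$ modulo $N$. Times $t_1<t_2<\cdots$ are constructed so that the following statements hold for every $\ell\ge0$.

(a) For $i\le\ell$, one has $|t_i-t_{\pi(i)}-(i-\pi(i))\Delta|\le\eta$ and $\Delta/2\le t_i-t_{i-1}\le2\Delta$.

(b) $y_\ell\ge b_\ell+2\delta$ on $[t_\ell,t_\ell+2\Delta]$.

(c) If $\pi(i)\le\ell<i$, then $w_i(t_\ell)\in\varphi_{t_\ell-t_{\pi(i)}}(\mathcal U)$. These players are called *running*.

(d) If $\pi(i)>\ell$ and $i\le\ell+N-M$, then $w_i(t_\ell)\in\mathcal U_0$. These players are called *resting*.

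The statements hold for $\ell=0$. Suppose that they hold up to $\ell$.

*Timing.* The $K$-fold iterate of $\pi$ sends $i$ to $(\lfloor i/K\rfloor-K)K$. Two indices at distance at most $K+1$ thus reach a common ancestor in at most $2K+2$ steps in total. By (a), every running $i$ satisfies
$$|t_\ell-t_{\pi(i)}-(\ell-\pi(i))\Delta|\le(2K+2)\eta.$$
If it continues along $\varphi$, it therefore first reaches $b_i$ within $(2K+3)\eta=\Delta/4$ of $t_\ell+(i-\ell)\Delta$.

*Players ahead of the front.* By (b), $a_\ell=1$ on $[t_\ell,t_\ell+2\Delta]$. Until one of the players $\ell+1,\dots,\ell+N-M$ reaches its level, all their $a_j$ vanish. During that time, (12) gives $S_i=1$ for running players and $S_i=0$ for resting players. By (13), the former follow $\varphi$ and the latter stay in $\mathcal U_0$.

The first to reach its level is therefore player $\ell+1$, at a time $e\in[t_\ell+\frac34\Delta,\,t_\ell+\frac54\Delta]$. Set $t_{\ell+1}=e+\eta'$. Then (a) holds for $\ell+1$, and (b) follows from (11).

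On $[e,t_{\ell+1}]$, the change of $a_{\ell+1}$ does not affect the other running players. They cannot reach their levels before $t_\ell+\frac74\Delta>t_{\ell+1}$. Among the resting players it affects only those with $\pi(i)=\ell+1$, and these stay in $\mathcal U$ by the choice of $\eta'$. This proves (c) for $\ell+1$. It also proves (d), except for the new index $\ell+1+N-M$.

*Players behind the front.* On $[t_\ell,t_{\ell+1}]$, the indices $\ell-N/2,\dots,\ell$ are inactive because $a_\ell=1$. The indices $\ell+K+3,\dots,\ell+N/2$ are inactive because their first sums vanish. The remaining terms $\chi(y_i)S_i$ involve only the players $\ell-K,\dots,\ell+N-M$. Hence every player $j$ with $\ell-M<j<\ell-K$ follows $\Sigma(V^j,0)$ on this interval. The same holds at all earlier stages.

The new index in (d) is the player $j=\ell+1-M$. If $j\ge0$, its state at $t_{j+K+1}$ lies in the bounded set of Step 3. It then follows $\Sigma(V^j,0)$ until $t_{j+M}=t_{\ell+1}$, which is at least $T_s$ later, and so it ends in $\mathcal U_0$. If $j<0$, it started in $\mathcal U_0$ and has been inactive throughout, so it is still there by (13). This completes the induction.

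By (a), $t_\ell\to\infty$. By (b), some action exceeds $b>R$ at every time. For any larger number of players, append players whose contributions to $P$ are $y_i^2/2$. □

### D. Proof of Theorem 3

**Step 1: The inner saturations become inactive.** The law (3) gives $|u_i|\le U_i\sum_{k\ge1}\theta^k=U_i/2$, and solutions exist for all $t\ge0$. The definition of the coordinates gives
$$\dot{\bar x}_{ik}=u_i+\sum_{j<k}\theta^j\bar x_{ij}.$$
Let $k<m_i$, and suppose that $\bar x_{i1},\dots,\bar x_{i,k-1}$ remain in $[-U_i,U_i]$. Then $\dot{\bar x}_{ik}$ differs from $-\theta^k\mathrm{sat}_{U_i}(\bar x_{ik})$ by at most $\theta^kU_i/2$. So $\bar x_{ik}$ also enters this interval and stays in it. By induction, after some time $t_0$,
$$\dot z_i=\nu_i,\qquad \dot{\bar x}_{ik}=-\sum_{j=k}^{m_i-1}\theta^j\bar x_{ij}+\Theta_i\nu_i\quad(k<m_i). \tag{14}$$

Let $\bar{\mathbf x}$ collect the $\bar x_{ik}$ with $k<m_i$. It obeys a Hurwitz linear system driven by the bounded signal $\nu$, and $\mathbf y-\mathbf z$ is a linear function of it. In particular, $\dot{\mathbf y}$ is bounded and $\mathbf g$ is Lipschitz in time.

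The transfer function from $\nu_i$ to $y_i-z_i$ is
$$\frac1s\Big(\prod_{j=1}^{m_i-1}\frac{\theta^j}{s+\theta^j}-1\Big).$$
On the imaginary axis, each factor of the product has modulus at most one and differs from one by at most $|s|\theta^{-j}$. The gain is therefore at most $\sum_{j<m_i}\theta^{-j}\le\Gamma$. With $\|\cdot\|$ the $L^2$ norm on $[t_1,t]$, where $t_1\ge t_0$, this gives
$$\|\mathbf y-\mathbf z\|\le\Gamma\|\nu\|+C_1|\bar{\mathbf x}(t_1)| \tag{15}$$
for a constant $C_1$.

**Step 2: The signal $\nu$ is square integrable.** Let $\mathcal I=\{i:\xi_i\to\infty\}$. For $i\notin\mathcal I$, Barbalat's lemma gives $g_i\to0$, and hence $g_i,\nu_i\in L^2$. For every $i$, almost everywhere,
$$0\le\dot c_i\le\frac{\min\{g_i^2,1\}}{2c_i},$$
and the right side tends to zero.

Let $\Phi_i(q)=\int_0^q\mathrm{sat}_{\epsilon_i}(\sigma)\,d\sigma$. Adapting the Lyapunov function of saturated gradient play [5], put
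$$\mathcal H=\sum_{i\in\mathcal I}c_i\,\Phi_i\big(F_i(\mathbf z)/c_i\big).$$
Each term is nonincreasing in $c_i$, since $\Phi_i(q)\le q\Phi_i'(q)$. The time derivative $\dot F$ of $F(\mathbf z(t))$ exists almost everywhere. By Assumption 1, it satisfies $\langle\dot F,\nu\rangle\ge\mu|\nu|^2$ and $|\dot F|\le L|\nu|$.

Set $e_i=\nu_i+\mathrm{sat}_{\epsilon_i}(F_i(\mathbf z)/c_i)$ for $i\in\mathcal I$, and $e_i=\nu_i$ otherwise. Then
$$\dot{\mathcal H}\le\langle e-\nu,\dot F\rangle\le-\mu|\nu|^2+L|\nu||e|.$$
For $i\in\mathcal I$, one has $|e_i|\le|F_i(\mathbf z)-F_i(\mathbf y)|/c_i$. Fix $c_*>L^2\Gamma/\mu$, and take $t_1\ge t_0$ such that $c_i\ge c_*$ for all $i\in\mathcal I$ and $t\ge t_1$. Integration and (15) give
$$\mathcal H(t)+\Big(\mu-\frac{L^2\Gamma}{c_*}\Big)\|\nu\|^2\le\mathcal H(t_1)+\Big(\frac{L^2C_1}{c_*}|\bar{\mathbf x}(t_1)|+L\|\nu_{\mathcal I^c}\|\Big)\|\nu\|. \tag{16}$$
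Hence $\nu\in L^2$. Since $|\dot\nu_i|\le(|\dot g_i|+\epsilon_i\dot c_i)/c_i$ is bounded, $\nu\to0$. By (14) and (15), $\bar{\mathbf x}\to0$ and $\mathbf y-\mathbf z\in L^2$.

**Step 3: Convergence.** For large $t$, one has $\nu_i=-g_i/c_i$ and $\dot c_i\le\mu$. The function $Z=\frac12\sum_ic_i(z_i-y_i^*)^2$ then satisfies
$$\dot Z\le-\frac\mu2|\mathbf z-\mathbf y^*|^2+L|\mathbf y-\mathbf z||\mathbf z-\mathbf y^*|\le-\frac\mu4|\mathbf z-\mathbf y^*|^2+\frac{L^2}\mu|\mathbf y-\mathbf z|^2.$$
Thus $\mathbf z-\mathbf y^*$ and $\mathbf y-\mathbf y^*$ are in $L^2$, and Barbalat's lemma gives $\mathbf y\to\mathbf y^*$. The remaining components of $x_i$ are linear in $\bar{\mathbf x}$ and tend to zero. Finally, $\mathbf g\in L^2$, so every $\xi_i$ has a finite limit. □

### E. Proof of Corollary 2

Step 1 of Section VII-D is unchanged. Inequality (16) holds with $\mathcal I=\{1,\dots,N\}$ and $c_*=\min_ic_i$. As before, $\nu\to0$ and $\bar{\mathbf x}\to0$. Since the gains are constant, $\mathbf g\to0$, and hence $\mathbf y\to\mathbf y^*$.

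For stability, start near the equilibrium and apply (16) with $t_1=0$, for as long as the inner saturations are inactive. It shows that $\mathcal H(t)$ and $\|\nu\|$ are uniformly small. By (14), $\bar{\mathbf x}(t)$ is then uniformly small, so these saturations never become active. Smallness of $\mathcal H$ implies smallness of $F(\mathbf z)$, and therefore of $\mathbf z-\mathbf y^*$.

If $F=\nabla P$, use $\mathcal H=P(\mathbf z)-P(\mathbf y^*)$ instead. Since $g_i\nu_i\le-c_i\nu_i^2$,
$$\dot{\mathcal H}\le-c_*|\nu|^2+L|\mathbf y-\mathbf z||\nu|.$$
By (15), the same argument applies whenever $c_*>L\Gamma$. □
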